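# Orthogonal Tensor Decomposition via Quantum Initialization: An Exponential Query Speedup for the Top Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many tensor–vector products are needed to find the top $k$ eigenvectors of an orthogonally decomposable tensor in dimension $d$. The simultaneous power method of Wang and Lu needs a number that grows polynomially in the inverse eigengap. We show that this dependence disappears when products can be requested in quantum superposition. For a symmetric third-order tensor of norm at most one whose $k$-th eigenvalue is at least $\varepsilon$, our algorithm reaches accuracy $\varepsilon$ with $2k+O(\log^2\frac d\varepsilon)$ products. It needs no eigengap, and it tolerates adversarial noise of sufficiently small inverse-polynomial size. Classical algorithms need $\Omega(\sqrt{d/\log d})$ products already for $k=1$ and $\varepsilon=1/(20d)$, so the speedup in query complexity is exponential. The algorithm extends to asymmetric orthogonal tensors of order three, and to symmetric ones of any fixed higher order with nonnegative eigenvalues.

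## 1. Introduction

Many estimation problems for latent variable models reduce to decomposing a tensor $T=\sum_i\lambda_i u_i^{\otimes3}$ with orthonormal vectors $u_i$ (Anandkumar et al., 2014). Often only the $k$ components with the largest $\lambda_i$ are wanted. Iterative methods touch the tensor only through products $T(I,x,y)$, so the number of products is the natural measure of their cost.

The tensor power method converges very quickly, but a random start need not lead it to a top component. The expensive part of the problem is therefore deciding which components are the top ones. Wang and Lu (2017) observed that this information is held by a single vector,
$$w=\sum_i\lambda_iu_i=\mathbb E\,[T(I,g,g)],\qquad g\sim\mathcal N(0,I).$$
They estimate $w$ by averaging $O(\gamma^{-2}\log d)$ products, where $\gamma$ is a relative eigengap, and then find all $k$ vectors together. As they point out, the price is a dependence on the gap. Computing $w=\sum_aT(I,e_a,e_a)$ directly avoids the sampling, but takes $d$ products.

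Can the top components be found with a number of products that is polylogarithmic in both the dimension and the inverse gap? We show that the answer is no for classical algorithms and yes for quantum ones.

**Our Results.** Assume that the eigenvalues lie in $[0,1]$ and that each product has error at most $(\varepsilon/d)^C$, for a large constant $C$.

Our main contribution is a quantum procedure that computes $w$ to Euclidean error $\varepsilon$ with $O(\log\frac d\varepsilon)$ products. Its output is an ordinary list of $d$ numbers. It makes no assumption on the rank, the gaps, or the smallest nonzero eigenvalue.

Given $w$, we extract the top $k$ components simultaneously, provided $\lambda_k\ge\varepsilon$. Components whose eigenvalues differ by at most $\varepsilon$ may be interchanged, but every output vector is $\varepsilon$-close to a true component. The total cost is $2k+O(\log^2\frac d\varepsilon)$ products.

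Two lower bounds put this in context. At $\varepsilon=1/(20d)$, a classical algorithm needs $\Omega(\sqrt{d/\log d})$ exact products just to estimate $\lambda_1$, while ours uses $O(\log^2d)$. Also, for $\varepsilon\le1/d$ below a small constant, quantum algorithms with our word length need $\Omega(k)$ products. In that regime our count is optimal up to a constant factor once $k\ge\log^2\frac d\varepsilon$.

The speedup concerns black-box access, and we show it to be exponential only for polylogarithmic $k$. If the entries of $T$ are stored explicitly, $w$ can be computed directly from them. We also make no attempt to match the noise tolerance of the classical power method.

**Related Works.** The closest work is that of Wang and Lu (2017). Counted in products, their bound is
$$O\big(\gamma^{-2}\log d+k\gamma^{-1}\log d+k\log(\gamma^{-1}\log\tfrac1\varepsilon)\big).$$
This is smaller than ours when $k$ and the gaps are constant, and exponentially larger when $k$ is constant and $\gamma$ and $\varepsilon$ are inverse polynomial in $d$. Huang et al. (2018) use the exact vector $w$, followed by a gap-dependent matrix iteration. The method of Anandkumar et al. (2014) needs no gap, but its number of restarts is polynomial in the rank, which here may be $d$.

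For tensor PCA, Hastings (2020) obtained a quartic quantum speedup over a classical spectral method. Liu et al. (2022) applied quantum tunneling walks to orthogonal tensor decomposition. We know of no earlier superpolynomial separation for this problem against all classical algorithms. For matrices, Childs et al. (2021) proved linear quantum lower bounds for the trace and the determinant over finite fields, and Childs (2026) obtained lower bounds for these problems over the reals.

We use several known ideas:

- The algebra associated with an orthogonal tensor was studied by Boralevi et al. (2017).
- Reading a vector from a linear phase is Jordan's (2005) gradient algorithm.
- The identity behind Lemma 4 is a known factorization of the harmonic oscillator (García Quijas & Arévalo Aguilar, 2007). Jain et al. (2025) used it to fast-forward a single known oscillator.
- Atia and Aharonov (2017) showed that fast-forwarding yields exponentially precise measurements, with Shor's algorithm as an example.

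Our key observation is that tensor products can fast-forward $d$ oscillators at once, although both their axes and their frequencies are unknown. The phase that their ground state acquires then encodes $w$.

**Organization of the paper.** Section 2 gives the model. Section 3 presents the algorithm for symmetric tensors of order three, and Section 4 extends it. Section 5 states the lower bounds. The proofs are in the appendices.

## 2. Preliminaries

We write $[d]=\{1,\dots,d\}$ and $\mathrm i=\sqrt{-1}$. Vectors carry the Euclidean norm, and matrices and tensors carry the operator norm. Throughout, $d\ge2$, $\varepsilon\in(0,\frac12]$, and $\ell=\log(d/\varepsilon)$. The notation $\tilde O$ hides powers of $\ell$.

**The tensor decomposition problem.** The unknown tensor is
$$T=\sum_{i\in[d]}\lambda_i\,u_i\otimes u_i\otimes u_i,\qquad1\ge\lambda_1\ge\dots\ge\lambda_d\ge0,\tag{1}$$
with orthonormal $u_i\in\mathbb R^d$. Given $k$ and $\varepsilon$ with $\lambda_k\ge\varepsilon$, we must output pairs $(\hat\lambda_j,\hat u_j)$, $j\in[k]$, such that for some distinct indices $\pi(1),\dots,\pi(k)$,
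$$\|\hat u_j-u_{\pi(j)}\|\le\varepsilon,\qquad|\lambda_{\pi(j)}-\lambda_j|\le\varepsilon,\qquad|\hat\lambda_j-\lambda_j|\le\varepsilon.\tag{2}$$
If the first $k$ eigengaps exceed $\varepsilon$, then (2) forces $\pi(j)=j$, which is the requirement of Wang and Lu.

**Queries.** An *$\eta$-oracle* for $T$ is any fixed function $\mathcal O$ with
$$\|\mathcal O(x,y)-T(I,x,y)\|\le\eta\quad\text{whenever }\|x\|,\|y\|\le1.$$
Its inputs and outputs have $b=O(\log\frac d\eta)$ bits per coordinate, enough that rounding moves a vector by at most $\eta/2$. For example, rounded products with $T+\Phi$ form an $\eta$-oracle for any perturbation with $\|\Phi\|\le\eta/2$.

A classical query evaluates $\mathcal O$ once. A quantum query applies $|x,y,z\rangle\mapsto|x,y,z\oplus\mathcal O(x,y)\rangle$. A deterministic computation with $q$ queries can be run in superposition, and later undone exactly, with $O(q)$ quantum queries.

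In our upper bounds $\eta=(\varepsilon/d)^C$, where the constant $C$ is chosen last. We call a quantity *moderate* if it is at most $(d/\varepsilon)^c$ for a constant $c$ independent of $C$. By rescaling, one query gives $T(I,x,y)$ for vectors of moderate norm, with error a moderate multiple of $\eta$.

**Products: Matrices versus Tensors.** Define
$$x*y=T(I,x,y),\qquad T_x=T(I,I,x),\qquad x[i]=\lambda_i\,u_i^\top x.$$
From (1) we get
$$T_x=\sum_ix[i]\,u_iu_i^\top,\qquad(x*y)[i]=x[i]\,y[i],\qquad\operatorname{tr}T_x=w^\top x.\tag{3}$$
In particular $T_{x*x}=T_x^2$. So one query squares a matrix $T_x$, and the result is again represented by a vector. A matrix–vector product, by contrast, raises the degree of a matrix polynomial by only one.

We will use iterations of logarithmic length. A *step* is a polynomial map on a constant number of vectors. It is computed by a constant number of products and of linear combinations with bounded coefficients, and it may also use fixed vectors of norm at most one. The following lemma, proved in Appendix A, controls the noise. It holds for tensors of any fixed order and norm at most one.

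**Lemma 1.** *Let $x_j=F_j(x_{j-1})$ for $j\in[n]$, where the $F_j$ are steps and $n=O(\ell)$. Suppose $\max_j\|x_j\|$ is moderate and the Jacobian of each $F_j$ at $x_{j-1}$ has norm $O(1)$. If $C$ is large enough, then $O(\ell)$ queries compute $x_n$ with error a moderate multiple of $\eta$.*

## 3. Orthogonal and Symmetric Tensors of Order Three

Algorithm 1 has a quantum initialization phase, which computes $w$, and a classical extraction phase. Its operators and parameters are defined in the two subsections below.

---

**Algorithm 1** Top eigenvectors by quantum initialization

**Input:** An $\eta$-oracle for $T$, and $k,\varepsilon$.

**Initialization Phase:**

1. Prepare a uniform superposition of grid vectors $g$, and a Gaussian state $\phi$.
2. Compute vectors $\alpha,\beta$ with $T_\alpha\approx\tan T_g$ and $T_\beta\approx\sin2T_g$.
3. Apply $D_{T_\alpha}F^{-1}D_{T_\beta}FD_{T_\alpha}$ to $\phi$ twice, and uncompute $\alpha,\beta$.
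4. Measure the register of $g$ in the Fourier basis to obtain $\hat w$.

**Extraction Phase:**

5. Let $v=(\hat w+\sigma h)/2$, with $h\sim\mathcal N(0,I)$.
6. By binary search, find $x$ such that $T_x$ approximates the projector onto the top $k$ eigenvectors of $T_v$.
7. Draw a $d\times k$ standard Gaussian matrix $G$, and factorize $T_xG=QR$.
8. Let $\hat u_1,\dots,\hat u_k$ be the top eigenvectors of $Q(Q^\top T_vQ)Q^\top$, signed so that $\hat w^\top\hat u_j\ge0$.

**Output:** $\hat u_j$ and $\hat\lambda_j=\hat w^\top\hat u_j$, for $j\in[k]$.

---

**Theorem 1.** *Let $T$ have the form (1) with $\lambda_k\ge\varepsilon$, and let $\eta=(\varepsilon/d)^C$ for a large enough absolute constant $C$. Given an $\eta$-oracle, Algorithm 1 satisfies (2) with probability at least $0.95$. It makes $O(\ell)$ quantum queries and $2k+O(\ell^2)$ classical queries, in $O(\ell^2)$ rounds. Apart from queries, it uses $\tilde O(d)$ quantum gates and $\tilde O(dk^2)$ classical operations.*

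The quantum phase does not depend on $k$. It can be run once, and its output reused for every $k$ with $\lambda_k\ge\varepsilon$.

### 3.1. Simultaneous Extraction

Suppose we have an accurate estimate $\hat w$ of $w$. The matrix $T_w$ has eigenvalues $\lambda_i^2$, so it orders the components correctly. This is the projection used by Wang and Lu. We perturb it slightly to break ties.

Let $\sigma=\varepsilon^2/(1000\sqrt d)$, and let $\tau$ be the largest power of two not exceeding $\sigma\varepsilon/(1600d^2)$. For $v$ as in line 5, call $s_i=v[i]$ the *score* of component $i$. Let $\pi$ list the components in decreasing order of score. We prove the following in Appendix B.1.

**Lemma 2.** *Suppose $\lambda_k\ge\varepsilon$ and $\|\hat w-w\|\le\varepsilon^2/100$. With probability at least $0.98$, we have $\|2v-w\|\le\varepsilon^2/50$, and for every $j\in[k]$:*

- *$|\lambda_{\pi(j)}-\lambda_j|\le\varepsilon/5$;*
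- *$s_{\pi(j)}\ge5\tau$, and $s_{\pi(j)}$ differs from every other score by at least $5\tau$.*

Next, we isolate the scores above a threshold, using the purification polynomial $3z^2-2z^3$ of McWeeny (1960). The proof is in Appendix B.2.

**Lemma 3.** *Assume the conclusions of Lemma 2. Let $t\in[\tau,\frac34]$, and let $\delta\in(0,1)$ with $1/\delta$ moderate. With $O(\ell)$ queries we can compute a vector $x$ such that every $x[i]$ lies in $[-\delta,1+\delta]$ and*
$$|x[i]-1|\le\delta\ \text{ if }s_i\ge t+\tau,\qquad|x[i]|\le\delta\ \text{ if }s_i\le t-\tau.$$
*Moreover, $\|x\|$ has a moderate bound depending only on $d,\tau,\delta$.*

Here $w$ has a second use. By (3), the inner product $w^\top x=\sum_ix[i]$ counts the scores above $t$. So we can search for a threshold that leaves exactly $k$ of them. The resulting matrix $T_x$ is nearly of rank $k$, and one step of the matrix power method finds its range (Halko et al., 2011). This gives the following, proved in Appendix B.3.

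**Theorem 2.** *Under the assumptions of Theorem 1, there is $\zeta\le\varepsilon^2/100$, with $1/\zeta$ moderate, for which the following holds. If $\|\hat w-w\|\le\zeta$, the extraction phase satisfies (2) with probability at least $0.96$. It uses $2k+O(\ell^2)$ classical queries in $O(\ell^2)$ rounds.*

### 3.2. Quantum Initialization Procedure

If we could multiply each basis state $|g\rangle$ by $e^{-2\mathrm iw^\top g}$, a Fourier transform would reveal $w$. The accuracy would improve in proportion to the length of $g$. By (3), the phase we need is $e^{-2\mathrm i\operatorname{tr}T_g}$.

We obtain this phase as an eigenvalue whose eigenvector is known. For $N$ a power of four, let
$$X=N^{-1/2}\{-N/2,\dots,N/2-1\}^d.$$
For functions $\psi$ on $X$ and a real symmetric matrix $A$, define the unitaries
$$(F\psi)(y)=N^{-d/2}\sum_{x\in X}e^{-2\pi\mathrm ix^\top y}\psi(x),\qquad(D_A\psi)(x)=e^{-\pi\mathrm ix^\top Ax}\psi(x).$$
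Let $\phi$ be the unit vector proportional to $e^{-\pi\|x\|^2}$ on $X$. It is a product state and does not depend on $T$. We prove the following in Appendix B.4.

**Lemma 4.** *Let $\Theta$ be a real symmetric matrix whose eigenvalues satisfy $|\cos\theta_i|\ge\rho>0$. Let $W=D_{\tan\Theta}F^{-1}D_{\sin2\Theta}FD_{\tan\Theta}$. Then*
$$\big\|W^2\phi-e^{-2\mathrm i\operatorname{tr}\Theta}\phi\big\|\le14\,e^{-\pi\rho^2N/8}\big(1+\sqrt{2N}/\rho\big)^d.$$

The bound does not involve $\|\Theta\|$, so we may take $\Theta=T_g$ for a very long $g$. The functions $\tan$ and $\sin$ must then be approximated by polynomials of very high degree. Repeated squaring makes this cheap, as the next lemma shows. It is proved in Appendix B.5.

**Lemma 5.** *Let $\rho,\delta\in(0,1)$ and $P\ge1$, with $P$, $1/\rho$ and $1/\delta$ moderate. There is a deterministic procedure with $O(\ell)$ queries that does the following. Given $g$ with $\|g\|\le P$ and $|\cos g[i]|\ge\rho$ for all $i$, it computes vectors $\alpha,\beta$ of moderate norm with*
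$$\|T_\alpha-\tan T_g\|\le\delta,\qquad\|T_\beta-\sin2T_g\|\le\delta.$$

It remains to stay away from the poles of the tangent. Most grid vectors do so, whatever the eigenvalues are. The proof is in Appendix B.6.

**Lemma 6.** *Let $\rho\in(0,\frac12]$, let $K$ be a positive integer, and let $g$ be uniform on $\rho\{0,\dots,K-1\}^d$. The probability that $|\cos g[i]|<\rho$ for some $i$ is at most $12\rho d^2$.*

We combine the three lemmas in Appendix B.7.

**Theorem 3.** *Let $T$ have the form (1), and let $\eta=(\varepsilon/d)^C$ for a large enough absolute constant $C$. With $O(\ell)$ quantum queries to an $\eta$-oracle and $\tilde O(d)$ other gates, we can output $\hat w$ such that $\|\hat w-w\|\le\varepsilon$ with probability at least $1-\varepsilon$.*

To obtain Theorem 1, apply Theorem 3 with the accuracy $\zeta$ of Theorem 2, noting that $\log(d/\zeta)=O(\ell)$. The failure probability is at most $\zeta+0.04<0.05$.

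## 4. General Orthogonal Tensors

We now consider two further families. In both, $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. A query contracts all modes but one with given vectors, and $\eta$-oracles are defined as before.

**Theorem 4.** *Suppose $\lambda_k\ge\varepsilon$ and $T$ has one of the following forms:*

1. *$T=\sum_i\lambda_iu_i^{\otimes p}$, with orthonormal $u_i$ and fixed $p\ge4$;*
2. *$T=\sum_i\lambda_i\,a_i\otimes b_i\otimes c_i$, with three orthonormal bases.*

*Let $\eta=(\varepsilon/d)^C$ for a large enough constant $C$ depending only on the order. Then $O(k+\ell^2)$ queries to an $\eta$-oracle, of which $O(\ell)$ are quantum, achieve (2) for all factors with probability at least $0.9$. The factors are recovered up to sign changes that preserve $T$.*

Both cases reduce to Theorem 1. We give the reductions here and verify them in Appendix C.

### 4.1. Higher-Order Tensors

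Contracting $p-3$ modes with a random vector would scramble the order of the eigenvalues. We therefore balance the vector first. Let $r=p-2$, start from $a=T(I,g,\dots,g)$ for a random unit vector $g$, and repeat
$$a\leftarrow a+\tfrac1r\big(a-T(I,a,\dots,a)\big).\tag{4}$$
After $O(\ell)$ steps, the third-order tensor $T'=T(I,I,I,a,\dots,a)$ has eigenvalues close to $\lambda_i^{1/r}$.

### 4.2. Asymmetric Tensors

Draw random unit vectors $y$ and $z$. Keep $z$ fixed and repeat
$$m\leftarrow T(I,y,z),\qquad y\leftarrow\tfrac12\big(3y-T(m,I,T(m,y,I))\big).\tag{5}$$
After $O(\ell)$ steps, the tensor
$$T'(x,x',x'')=T\big(x,\,T(x',I,z),\,T(x'',y,I)\big)$$
is symmetric and orthogonal, with components $\pm a_i$ and eigenvalues close to $\lambda_i$.

## 5. Lower Bounds

The first bound shows that the quantum queries in Theorem 1 are essential. It allows arbitrary adaptivity, unlimited computation, and exact real-valued products.

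**Theorem 5.** *Suppose a classical randomized algorithm estimates $\lambda_1$ to within $1/(20d)$, with probability at least $2/3$, for every tensor (1) with eigenvalues in $[\frac14,1]$. Then it makes $\Omega(\sqrt{d/\log d})$ queries in the worst case.*

The proof, in Appendix D.1, shows that $q$ products reveal little beyond $O(q^2)$ linear measurements of the vector $(\lambda_i^{-2})_i$. Since our extraction phase is classical, the same lower bound holds for computing $w$ to a small enough inverse-polynomial accuracy. Theorem 3 performs that task with $O(\log d)$ quantum queries.

The second bound, proved in Appendix D.2, shows that the linear dependence on $k$ is necessary.

**Theorem 6.** *There is a constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Any quantum algorithm that achieves (2) with probability at least $1/2$, for all tensors (1) with $\lambda_k\ge\varepsilon$, needs $\Omega(k\log(1/\varepsilon)/b)$ queries to an oracle with $b$ bits per coordinate. This is $\Omega(k)$ when $\varepsilon\le1/d$ and $b=O(\ell)$.*

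## A. Proof of Lemma 1

Let $P\ge2$ bound all $\|x_j\|$, and let $J=O(1)$ bound the Jacobians. Since $\|T\|\le1$ and steps have constant size, there is a constant $c$ with two properties on the ball of radius $P+1$. The second derivative of each step has norm at most $P^c$. Also, each step can be evaluated with error at most $P^c\eta$, using rescaled queries and $O(\log(dP/\eta))$-bit arithmetic.

Let $e_j$ be the error after $j$ steps, so that $e_0\le\eta$. As long as $e_{j-1}\le P^{-c}$, Taylor's theorem gives
$$e_j\le Je_{j-1}+P^ce_{j-1}^2+P^c\eta\le(J+1)e_{j-1}+P^c\eta.$$
By induction, $e_j\le(J+2)^jP^c\eta$, provided $(J+2)^nP^{2c}\eta\le1$. The factor $(J+2)^nP^{2c}$ is moderate, so this holds for large $C$. ∎

## B. Proofs for Section 3

We often use $\|w\|\le\sqrt d$ and $\|T_x\|=\max_i|x[i]|\le\|x\|$.

### B.1. Proof of Lemma 2

By Markov's inequality, $\|h\|\le10\sqrt d$ with probability at least $0.99$. Then $\|2v-w\|\le\varepsilon^2/50$, so $|2s_i-\lambda_i^2|\le\varepsilon^2/50$ for all $i$.

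Sorting two lists does not increase their maximum difference, so also $|2s_{\pi(j)}-\lambda_j^2|\le\varepsilon^2/50$. Hence
$$|\lambda_{\pi(j)}-\lambda_j|^2\le|\lambda_{\pi(j)}^2-\lambda_j^2|\le\varepsilon^2/25.$$
For $j\le k$ we get $\lambda_{\pi(j)}\ge\varepsilon/2$ and $s_{\pi(j)}\ge0.49\varepsilon^2\ge5\tau$.

Now fix $i\ne l$ with $\lambda_i\ge\varepsilon/2$. The difference $s_i-s_l$ is Gaussian with standard deviation at least $\sigma\varepsilon/4$. It lies in $(-5\tau,5\tau)$ with probability at most $16\tau/(\sigma\varepsilon)\le0.01/d^2$. A union bound finishes the proof. ∎

### B.2. Proof of Lemma 3

Let $f(z)=3z^2-2z^3$. It maps $[0,1]$ to itself, with $0\le f'\le\frac32$ and $f(1-z)=1-f(z)$. Moreover,
$$f(\tfrac12-a)\le\tfrac12-\tfrac{11}8a\quad(0\le a\le\tfrac14),\qquad f(z)\le\tfrac34z\quad(0\le z\le\tfrac14).$$
So for some $n=O(\log\frac1{\tau\delta})$, the $n$-th iterate $f^{\circ n}$ is at most $\delta/4$ on $[0,\frac{1-\tau}2]$ and at least $1-\delta/4$ on $[\frac{1+\tau}2,1]$.

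Set $c_0=(1-t)/2$ and $x_0=v/2$, and iterate
$$c_{j+1}=f(c_j),\qquad x_{j+1}=f'(c_j)x_j+(3-6c_j)\,x_j*x_j-2\,x_j*(x_j*x_j).$$
By (3) and Taylor's formula,
$$c_j+x_j[i]=f^{\circ j}\big((1+s_i-t)/2\big).$$
The argument lies in $[0,1]$, because $-0.01\le s_i\le0.51$. Also $0\le c_n\le\delta/4$, because $t\ge\tau$. So $x_n$ has the stated properties with $\delta/2$ in place of $\delta$.

In the basis $(u_i)$, the Jacobian of a step is diagonal with entries $f'(c_j+x_j[i])\in[0,\frac32]$. Each coordinate of $x_j$ is multiplied by a divided difference of $f$ on $[0,1]$, so $\|x_j\|\le(3/2)^j\sqrt d$. By Lemma 1, we can compute $x_n$ to within $\delta/2$. ∎

### B.3. Proof of Theorem 2

Assume the conclusions of Lemma 2. Take $\delta=c\,\varepsilon\tau/d^4$ for a small constant $c$. Then take $\zeta\le\varepsilon^2/100$ small enough that $\zeta\|x\|\le\frac18$ for all vectors produced by Lemma 3.

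*The threshold.* Let $x^{(t)}$ be the vector from Lemma 3, and put $n(t)=\hat w^\top x^{(t)}$. Since $d\delta\le\frac18$, equation (3) gives
$$\#\{i:s_i\ge t+\tau\}-\tfrac14\le n(t)\le\#\{i:s_i>t-\tau\}+\tfrac14.\tag{6}$$
Thus $n(3\tau)\ge k-\frac12>n(\frac34)$. Binary search over multiples of $\tau$ maintains these two inequalities at its endpoints. After $O(\ell)$ evaluations it finds $t\ge3\tau$ with $n(t)\ge k-\frac12>n(t+\tau)$.

By (6), $t-\tau<s_{\pi(k)}<t+2\tau$. By Lemma 2, all lower scores are below $t-3\tau$. Hence $x=x^{(t-2\tau)}$ satisfies
$$\|T_x-\Pi\|\le\delta,\qquad\text{where }\Pi=\sum_{j\le k}u_{\pi(j)}u_{\pi(j)}^\top.$$

*The range.* With probability at least $0.99$, $\|G\|\le10d$. The singular values of $\Pi G$ are those of a $k\times k$ standard Gaussian matrix. The distance from one of its columns to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $0.99$ all these distances exceed $1/(100k)$, and then $\sigma_{\min}(\Pi G)\ge1/(100k^{3/2})$.

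One round of $k$ queries gives $Y\approx T_xG$, with $\|Y-\Pi G\|\le11d\delta$ for large $C$. So $Y$ has rank $k$, and its orthonormal basis $Q$ satisfies
$$\|QQ^\top-\Pi\|=\|(I-\Pi)Q\|\le\frac{11d\delta}{\sigma_{\min}(Y)}=O(d^3\delta).$$

*The vectors.* A second round of $k$ queries gives a symmetric matrix $H$ within $\delta$ of $Q^\top T_vQ$. Since $\|T_v\|\le1$,
$$\Big\|QHQ^\top-\sum_{j\le k}s_{\pi(j)}u_{\pi(j)}u_{\pi(j)}^\top\Big\|=O(d^3\delta).$$
The $k$ scores in this sum are $5\tau$-separated from each other and from zero. By the Weyl and Davis–Kahan inequalities, the $j$-th eigenvector of $QHQ^\top$ is within $O(d^3\delta/\tau)\le\varepsilon/(10\sqrt d)$ of $\pm u_{\pi(j)}$.

Its inner product with $\hat w$ is therefore within $\zeta+\varepsilon/10\le\varepsilon/5$ of $\pm\lambda_{\pi(j)}$. As $\lambda_{\pi(j)}\ge\varepsilon/2$, line 8 chooses the correct sign. Together with Lemma 2, this gives (2).

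The failure probability is at most $0.04$. The search uses $O(\ell^2)$ queries and the last two rounds use $2k$. The remaining work is dominated by the QR factorization and the $k\times k$ eigenproblem, which take $\tilde O(dk^2)$ operations. ∎

### B.4. Proof of Lemma 4

We first calculate on $\mathbb R^d$, with the Fourier transform $\mathcal Ff(y)=\int f(x)e^{-2\pi\mathrm ix^\top y}dx$. Let $f_0=e^{-\pi\|x\|^2}$. Use coordinates in an eigenbasis of $\Theta$, and put $a_i=\tan\theta_i$.

In one dimension, $\mathcal F^{\pm1}$ maps $e^{-\pi zx^2}$ to $z^{-1/2}e^{-\pi x^2/z}$ when $\operatorname{Re}z>0$. Also $\sin2\theta_i=2a_i/(1+a_i^2)$, so
$$\frac1{1+\mathrm ia_i}+\mathrm i\sin2\theta_i=\frac1{1-\mathrm ia_i}.$$
Applying the five factors of $W$ in turn, with $\mathcal F$ in place of $F$, gives
$$\begin{aligned}
f_1&=\prod_ie^{-\pi(1+\mathrm ia_i)x_i^2},&
f_2&=\prod_i(1+\mathrm ia_i)^{-1/2}e^{-\pi x_i^2/(1+\mathrm ia_i)},\\
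f_3&=\prod_i(1+\mathrm ia_i)^{-1/2}e^{-\pi x_i^2/(1-\mathrm ia_i)},&
f_4&=\omega\prod_ie^{-\pi(1-\mathrm ia_i)x_i^2},
\end{aligned}$$
and finally $f_5=\omega f_0$. Here
$$\omega=\prod_i\frac{(1-\mathrm ia_i)^{1/2}}{(1+\mathrm ia_i)^{1/2}},\qquad\omega^2=\prod_i\frac{1-\mathrm ia_i}{1+\mathrm ia_i}=e^{-2\mathrm i\operatorname{tr}\Theta}.$$
Since $\operatorname{Re}\frac1{1\pm\mathrm ia_i}=\cos^2\theta_i$, all six functions satisfy $|f_j(x)|\le e^{-\pi\rho^2\|x\|^2}$.

To pass to the grid, return to the standard coordinates and define
$$(Sf)(x)=\sum_{m\in\mathbb Z^d}f(x+\sqrt Nm),\qquad x\in X.$$
Let $\Lambda=N^{-1/2}\mathbb Z^d$. For $y\in X$, Poisson summation gives
$$(FSf)(y)=N^{-d/2}\sum_{x\in\Lambda}f(x)e^{-2\pi\mathrm ix^\top y}=\sum_m\mathcal Ff(y+\sqrt Nm).$$
So $FS=S\mathcal F$ holds exactly on Schwartz functions, and likewise for the inverses.

Every $x\in\Lambda\setminus X$ has $\|x\|^2\ge N/4$. Therefore
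$$\sum_{x\in\Lambda\setminus X}|f_j(x)|\le e^{-\pi\rho^2N/8}\sum_{x\in\Lambda}e^{-\pi\rho^2\|x\|^2/2}\le e^{-\pi\rho^2N/8}\big(1+\sqrt{2N}/\rho\big)^d=:E.$$
In $D_ASf_j-SD_Af_j$ the terms with $m=0$ cancel, so this difference has norm at most $2E$. As $W$ has three diagonal factors, $\|WSf_0-\omega Sf_0\|\le6E$. Hence $\|W^2Sf_0-\omega^2Sf_0\|\le12E$.

The restriction $\psi=f_0|_X$ is within $E$ of $Sf_0$, so $\|W^2\psi-\omega^2\psi\|\le14E$. Finally, $\phi=\psi/\|\psi\|$ and $\|\psi\|\ge\psi(0)=1$. ∎

### B.5. Proof of Lemma 5

Write $\theta_i=g[i]$ and $\delta_0=\delta\rho^4/8$. We describe two exact iterations and check the hypotheses of Lemma 1 for each.

*The exponential.* Let $M=2^n$ be the least power of two with $M\ge4P^2/\delta_0$. Extend $*$ bilinearly to complex vectors, and iterate
$$z_0=2\mathrm ig/M,\qquad z_{j+1}=2z_j+z_j*z_j.$$
By (3), $1+z_j[i]=(1+2\mathrm i\theta_i/M)^{2^j}$. For real $a$ we have $|\log(1+\mathrm ia)-\mathrm ia|\le a^2/2$. Hence, for $j\le n$,
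$$1+z_j[i]=\exp\big(2\mathrm i\theta_i2^j/M+r_{ij}\big),\qquad|r_{ij}|\le2\theta_i^2/M\le\delta_0/2.$$
So $|1+z_j[i]|\le2$ and $|1+z_n[i]-e^{2\mathrm i\theta_i}|\le\delta_0$. The Jacobian multiplies coordinate $i$ by $2(1+z_j[i])$, so its norm is at most $4$. Also $\|z_{j+1}\|\le3\|z_j\|$.

Put $\beta=\operatorname{Im}z_n$ and $y_0=-\frac12\operatorname{Re}z_n$. Then
$$|\beta[i]-\sin2\theta_i|\le\delta_0,\qquad|y_0[i]-\sin^2\theta_i|\le\delta_0/2,\qquad|y_0[i]|\le1-\rho^2/2.$$

*The division.* Let $m$ be the least integer with $2^m\ge2\rho^{-2}\ln(1/\delta_0)$. Starting from $x_0=\beta/2$, iterate
$$x_{j+1}=\tfrac12(x_j+x_j*y_j),\qquad y_{j+1}=y_j*y_j.$$
All $|x_j[i]|$ and $|y_j[i]|$ stay at most one. So the norms of the vectors do not increase, and the Jacobian has norm at most $3$.

For $\alpha=2^mx_m$ we get
$$\alpha[i]=\frac{\beta[i]}2\prod_{j<m}\big(1+y_0[i]^{2^j}\big)=\frac{\beta[i]}2\cdot\frac{1-y_0[i]^{2^m}}{1-y_0[i]}.$$
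Here $|y_0[i]|^{2^m}\le\delta_0$. Comparing with $\tan\theta_i=\sin2\theta_i/(2\cos^2\theta_i)$ gives
$$|\alpha[i]-\tan\theta_i|\le\frac{2\delta_0}{\rho^2}+\frac{\delta_0}{\rho^2}+\frac{\delta_0}{2\rho^4}\le\frac\delta2.$$
The three terms account for the truncation, the numerator and the denominator, respectively.

We have $n+m=O(\ell)$, and all norms and the final factor $2^m$ are moderate. By Lemma 1, we can compute $\alpha$ and $\beta$ to within $\delta/2$. The claim follows from (3). ∎

### B.6. Proof of Lemma 6

Fix $i$. If $\lambda_i\sqrt d\,K\rho\le1$, then $|g[i]|\le1$ always, and so $\cos g[i]>\frac12\ge\rho$.

Otherwise, choose a coordinate in which $u_i$ has absolute value at least $1/\sqrt d$, and condition on the other coordinates of $g$. Then $g[i]$ is uniform on an arithmetic progression with $K$ terms. Its spacing $s$ satisfies $s\le\rho$ and $Ks\ge1/d$.

The set $\{\theta:|\cos\theta|<\rho\}$ consists of intervals of length at most $4\rho$, repeated with period $\pi$. The progression meets at most $Ks/\pi+2$ of them, and each contains at most $4\rho/s+1\le5\rho/s$ terms. The probability is therefore at most
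$$\frac{5\rho}\pi+\frac{10\rho}{Ks}\le12\rho d.$$
A union bound over $i$ completes the proof. ∎

### B.7. Proof of Theorem 3

We choose the parameters in the following order.

- $\rho$ is the largest power of two not exceeding $\varepsilon^2/(10^4d^2)$.
- $K$ is the least power of two with $K\rho\ge7d^2/\varepsilon^2$.
- $N$ is a power of four for which the bound of Lemma 4 is at most $\varepsilon/20$. Some $N=O(d\ell/\rho^2)$ suffices.
- $\delta=\varepsilon/(200dN)$.

All of $1/\rho$, $K$, $N$ and $1/\delta$ are moderate.

*The circuit.* Start from $K^{-d/2}\sum_j|j\rangle\otimes\phi$, where $j$ ranges over $\{0,\dots,K-1\}^d$ and represents $g=\rho j$. Run the procedure of Lemma 5 reversibly, with $P=K\rho\sqrt d$. Then apply $D_{T_\alpha}F^{-1}D_{T_\beta}FD_{T_\alpha}$ twice to the second register.

To apply $D_{T_\alpha}$ to $|x\rangle$, compute $x^\top T(I,x,\alpha)$ with one query, apply the phase, and uncompute. The same works for $D_{T_\beta}$. Finally, undo the computation of $\alpha$ and $\beta$. Since the oracle is a fixed function, all work registers return to zero for every $j$. The circuit uses $O(\ell)$ queries.

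*The resulting state.* Call $j$ *good* if $|\cos g[i]|\ge\rho$ for all $i$. On $X$ we have $\|x\|^2\le dN/4$. So for good $j$, each of the six diagonal gates differs from its counterpart in Lemma 4, with $\Theta=T_g$, by at most $\pi dN\delta/4$ plus a moderate multiple of $\eta$. For large $C$ these errors total at most $\varepsilon/20$. By Lemma 4 and (3), the second register then ends within $\varepsilon/10$ of $e^{-2\mathrm iw^\top g}\phi$.

For the other $j$, the second register holds some unit vector. By Lemma 6, the whole state is within
$$\sqrt{\varepsilon^2/100+48\rho d^2}\le\varepsilon/4$$
of the product state
$$\bigotimes_{a\in[d]}\Big(K^{-1/2}\sum_{j_a=0}^{K-1}e^{2\pi\mathrm i\nu_aj_a}|j_a\rangle\Big)\otimes\phi,\qquad\nu_a=-\frac{\rho w_a}\pi.\tag{7}$$
Here $w_a$ is the $a$-th standard coordinate of $w$, and $|\nu_a|<\frac14$.

*The measurement.* Measure each of the first $d$ factors of (7) in the Fourier basis, with outcome $m_a\in[-K/2,K/2)$. Summing a geometric series shows that an outcome at cyclic distance $t>0$ from $K\nu_a$ has probability at most $1/(4t^2)$. So for $r\ge2$, the distance exceeds $r$ with probability at most $1/r$.

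Take $r=2d/\varepsilon$, which is less than $K/4$. With probability at least $1-\varepsilon/2$, we have $|m_a-K\nu_a|\le r$ for all $a$. Then $\hat w=-\pi m/(K\rho)$ satisfies
$$\|\hat w-w\|\le\frac{\pi r\sqrt d}{K\rho}\le\varepsilon.$$
Replacing (7) by the actual state changes this probability by at most $\varepsilon/4$.

Each of the $d$ factors of $\phi$ can be prepared to error $\varepsilon/(4d)$ with $\ell^{O(1)}$ gates (Kitaev & Webb, 2008). This costs at most another $\varepsilon/4$ in probability. The rest of the circuit consists of $O(d)$ Fourier transforms and $O(d\ell)$ arithmetic operations, all on $O(\ell)$ bits. ∎

## C. Proof of Theorem 4

For fixed $r\ge2$, let $f_r(t)=t+(t-t^{r+1})/r$. It maps $[0,1]$ to itself, with derivative $(1+\frac1r)(1-t^r)\in[0,2]$. It is an odd function when $r$ is even. Moreover,
$$f_r(t)\ge(1+\tfrac1{2r})t\quad(0\le t\le\tfrac12),\qquad1-f_r(t)\le(1-\tfrac1{2r})(1-t)\quad(\tfrac12\le t\le1).$$
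So if $1/t$ and $1/\delta$ are moderate, $O(\ell)$ iterations bring $t\in(0,1]$ within $\delta$ of $1$.

We also use that, with probability at least $0.99$, a uniformly random unit vector has all its coordinates in a given orthonormal basis at least $1/(1000d^2)$ in absolute value.

*Case 1.* Let $\nu_i=\lambda_i^{1/r}$, $t_i=\nu_iu_i^\top a$ and $\varepsilon'=\varepsilon/(10p)$. Initially $t_i=\nu_i\lambda_i(u_i^\top g)^{p-1}$. This lies in $[-1,1]$, and it is nonnegative when $p$ is odd.

The update (4) sends $t_i$ to $f_r(t_i)$. Its Jacobian has norm at most $2$, and it at most doubles $\|a\|$, so Lemma 1 applies. After $O(\ell)$ steps, $|t_i|^{r-1}\ge1-\varepsilon'$ whenever $\nu_i\ge\varepsilon'$.

Now $T'=\sum_i\nu_it_i^{r-1}u_i^{\otimes3}$. Negative coefficients occur only for even $p$, and we absorb their signs into $u_i$. The $i$-th coefficient then lies in $[0,\nu_i]$ and is within $\varepsilon'$ of $\nu_i$, for every $i$. In particular, the $k$-th largest is at least $\varepsilon'$.

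With the computed $a$, one query to $T$ gives a product with $T'$, up to a moderate multiple of $\eta$. Apply Theorem 1 to $T'$ with accuracy $\varepsilon'$. It returns the vectors, together with estimates $\hat\nu_j$ such that
$$|\hat\nu_j-\nu_j|\le2\varepsilon',\qquad|\nu_{\pi(j)}-\nu_j|\le3\varepsilon'.$$
Since $z\mapsto z^r$ is $r$-Lipschitz on $[0,1]$, the values $\hat\lambda_j=\min(\hat\nu_j,1)^r$ satisfy (2).

*Case 2.* Write $y_i=b_i^\top y$, $z_i=c_i^\top z$ and $t_i=\lambda_i^2y_iz_i\in[-1,1]$. The update (5) multiplies $y_i$ by $(3-t_i^2)/2$, so it sends $t_i$ to $f_2(t_i)$. Its Jacobian with respect to $y$ is diagonal with entries $\frac32(1-t_i^2)$. Again Lemma 1 applies.

Take $\varepsilon'=c(\varepsilon/d)^3$ for a small constant $c$. After $O(\ell)$ steps, $|t_i|\ge1-\varepsilon'$ whenever $\lambda_i\ge\varepsilon'$. Direct substitution gives
$$T'=\sum_i\lambda_it_i\,a_i^{\otimes3},$$
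and each $\lambda_i|t_i|$ is within $\varepsilon'$ of $\lambda_i$. A product with $T'$ costs three queries. Theorem 1, with accuracy $\varepsilon'$, gives the eigenvalue guarantees as in Case 1. It also gives vectors $\hat a_j$ within $\varepsilon'$ of $\pm a_{\pi(j)}$.

Let $\hat b_j$ be the normalization of $T(\hat a_j,I,z)$, and let $\hat c_j$ be that of $T(\hat a_j,\hat b_j,I)$. For $i=\pi(j)$, the exact vector $T(a_i,I,z)=\lambda_iz_ib_i$ has length $\Omega(\varepsilon/d^2)$. So $\hat b_j$ is within $O(\varepsilon'd^2/\varepsilon)$ of $\pm b_i$. In turn, $\hat c_j$ is within $O(\varepsilon'd^2/\varepsilon^2)\le\varepsilon$ of $\pm c_i$. By construction the three signs have product one. This takes $2k$ more queries.

In both cases the failure probability is at most $0.05+0.02$. ∎

## D. Proofs for Section 5

### D.1. Proof of Theorem 5

We combine two standard tools: revealing a random rotation one direction at a time, as in Braverman et al. (2020), and an entropy bound for adaptive measurements, as in Arias-Castro et al. (2013). Suppose the algorithm makes $q$ queries. We may assume that $d$ is large and $9q^2\le d$. In this proof the eigenvalues are not sorted, and the target is $\max_i\lambda_i$.

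*Step 1: reduction to linear measurements.* Fix positive eigenvalues, and put $L=\operatorname{diag}(\lambda_i)$ and $\mu_i=\lambda_i^{-2}$. Let $u_i=Ue_i$ for a Haar-random orthogonal matrix $U$. With $\circ$ denoting the entrywise product,
$$T(I,x,y)=UL\big((U^\top x)\circ(U^\top y)\big).$$
We sample $U$ gradually, keeping orthonormal lists $(a_j)$ and $(b_j)$ with $Ub_j=a_j$. Given the lists, $U$ is uniform among the orthogonal matrices that satisfy these equations. A query $(x,y)$ is answered as follows.

- If $x$ is outside the span of the $a_j$, append its normalized residual to that list. Append to the $b_j$ the normalized residual of a fresh vector $g_s\sim\mathcal N(0,I)$. Do the same for $y$.
- Now $U^\top x$ and $U^\top y$ are determined. Form $z=L((U^\top x)\circ(U^\top y))$.
- If $z$ is outside the span of the $b_j$, append its normalized residual to that list. Append to the $a_j$ a uniformly random unit vector orthogonal to them. Return $Uz$.

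By invariance of Haar measure, the answers have the correct joint distribution. The process uses at most $2q$ vectors $g_s$.

Represent each vector $z$ on the side of the $b_j$ by $\bar z=Lz$. Then
$$\overline{L(z\circ z')}=\bar z\circ\bar z',\qquad z^\top z'=\sum_i\mu_i\bar z_i\bar z'_i.$$
So a simulator that is given $\bar g_1,\dots,\bar g_{2q}$ needs the eigenvalues only for inner products, and each inner product is a linear measurement of $\mu$. There are at most $3q$ Gram–Schmidt steps, each with at most $3q$ inner products. The simulator therefore makes at most $m=9q^2$ adaptive linear measurements. We define it for all $\mu\in\mathbb R^d$ by letting it stop if an operation is undefined.

*Step 2: the hard distributions.* Let $\xi\sim\mathcal N(0,I)$ and $\kappa=\sqrt{\ln d}$. Define
$$P_0:\ \mu=4\cdot\mathbf 1+\xi/d,\qquad P_i:\ \mu=4\cdot\mathbf 1+(\xi-6\kappa e_i)/d\quad(i\in[d]).$$
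With probability $1-o(1)$ we have $\|\xi\|_\infty\le2\kappa$. On this event all eigenvalues lie in $[\frac14,1]$. Moreover, $\min_l\mu_l\ge4-2\kappa/d$ under $P_0$, while $\min_l\mu_l\le4-4\kappa/d$ under $P_i$.

The function $\mu^{-1/2}$ has slope at least $\frac1{16}$ in absolute value on $(0,4]$. So the two ranges of the top eigenvalue are separated by at least $\kappa/(8d)$, which exceeds twice the permitted error. The simulator can therefore distinguish $P_0$ from every $P_i$ with advantage $\frac13-o(1)$.

On the same event, $|\mu_l-4|\le8\kappa/d$ for all $l$. Given such a $\mu$, the relative entropy between the law of $(\bar g_s)_{s\le2q}$ and that of independent $\mathcal N(0,I/4)$ vectors is
$$O(qd\cdot\kappa^2/d^2)=o(1).$$
We may thus replace the $\bar g_s$ by vectors independent of $\mu$, and lose only $o(1)$ of the advantage.

*Step 3: few measurements do not suffice.* The simulator now learns about $\mu$ only through $m$ linear measurements. We may take the measurement vectors $v_1,\dots,v_m$ to be orthonormal, each chosen from the earlier answers and independent randomness.

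Given the past, the centered and rescaled $j$-th answer is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(-6\kappa v_{j,i},1)$ under $P_i$. By the chain rule, the relative entropy between the two transcripts is
$$18\kappa^2\,\mathbb E_{P_0}\sum_jv_{j,i}^2.$$
Its average over $i$ is $18\kappa^2m/d$. By Pinsker's inequality, for some $i$ the advantage is at most $3\kappa\sqrt{m/d}=9q\sqrt{(\ln d)/d}$. Hence $q=\Omega(\sqrt{d/\log d})$. ∎

### D.2. Proof of Theorem 6

We count dimensions, in the manner of Farhi et al. (1999). Let $T=\sum_{j\le k}u_j^{\otimes3}$ for a uniformly random orthonormal $k$-tuple.

A fixed output can satisfy (2) only if every $u_j$, $j\le k$, is within $\varepsilon$ of one of its $k$ vectors. For $j\le\lceil k/2\rceil$, the vector $u_j$ is uniform on a sphere of dimension $d-j\ge d/3$, given its predecessors. So it meets this condition with probability at most $k(c\varepsilon)^{d/3}$, for an absolute constant $c$. This is at most $\varepsilon^{d/4}$ when $\varepsilon_0$ is small. Each fixed output is therefore correct with probability at most $\varepsilon^{kd/8}$.

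Every oracle unitary is a linear combination of the $2^{3db}$ operators
$$|x,y\rangle\langle x,y|\otimes\sum_z|z\oplus z'\rangle\langle z|,$$
indexed by $(x,y,z')$. Even allowing a control qubit, all oracles lie in a space of operators of dimension at most $2^{4db}$. Defer all measurements to the end. The final state $\psi_T$ of a $q$-query algorithm then lies in a subspace of dimension at most $2^{4dbq}$ that does not depend on $T$. Let $\Pi$ be the projector onto this subspace.

If $(E_o)$ is the final measurement, then $\langle\psi_T,E_o\psi_T\rangle\le\operatorname{tr}(\Pi E_o)$ for every output $o$. The success probability is thus at most
$$\sum_o\operatorname{tr}(\Pi E_o)\Pr_T[o\text{ is correct}]\le2^{4dbq}\,\varepsilon^{kd/8}.$$
For this to reach $\frac12$, we need $q=\Omega(k\log(1/\varepsilon)/b)$. ∎
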